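# Eliciting Single Crossing Preferences in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey and Misra showed that $O(m^2\log n)$ comparison queries elicit a single crossing profile of $n$ voters over $m$ candidates, provided that a single crossing order of the voters is known and the voters can be accessed at random. Their algorithm consults the electorate about $\log n$ times in succession. We study how far this number of rounds can be reduced in the same model, allowing randomization and bounded error.

For two rounds and all $m,n$, we show that the query complexity is $\min\{nm^{3/2},\,m^{5/3}n^{2/3},\,m^2\sqrt n\}$ up to a factor $O(\log m)$. The lower bound uses a profile made of van der Corput digital lines. For every fixed $r\ge3$ we prove an $r$-round lower bound for all $n\ge m$. When $n\ge m^{1+2/(3^{r-1}-1)}$, we match it up to a factor $m^{o(1)}$ by an algorithm with unrestricted running time. For example, three rounds take $m^{12/7+o(1)}n^{3/7}$ queries when $m^{5/4}\le n\le m^3$. Finally, for $n=m$, we show that $\Theta(\log\log m)$ rounds are necessary and sufficient for $m^2\operatorname{polylog}m$ queries.

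## 1 Introduction

Voters who cannot rank a long list of candidates can still answer pairwise comparisons. If their preferences are structured, few comparisons may determine all the rankings. In a *single crossing* profile the voters are lined up so that the order of each pair of candidates changes at most once along the line. Dey and Misra [DM16] studied the elicitation of such profiles in six settings. In five of them every algorithm needs $\Omega(mn)$ queries. In the sixth, the line is known and any voter can be queried at any time. There, a binary search for each pair takes $O(m^2\log n)$ queries in total.

This saving relies on adaptivity. An organization that polls its members sends out a batch of questions, waits for the replies, and then prepares the next batch. It may be able to afford only two or three batches. With $r$ batches, searching for each pair separately costs $O(m^2n^{1/r})$ queries, and sorting each voter separately costs $O(nm^{1+1/r})$. The first method ignores transitivity and the second ignores single crossing. We ask how much can be gained by using both, and we find that the answer follows different laws for two rounds and for more.

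| Rounds | Voters | Upper bound | Lower bound |
|---|---|---|---|
| 2 | $n\le\sqrt m$ | $O(nm^{3/2})$ | $\Omega(nm^{3/2}/\log m)$ |
| 2 | $\sqrt m\le n\le m^2$ | $O(m^{5/3}n^{2/3})$ | $\Omega(m^{5/3}n^{2/3}/\log m)$ |
| 2 | $n\ge m^2$ | $O(m^2\sqrt n)$ | $\Omega(m^2\sqrt n)$ |
| 3 | $m^{5/4}\le n\le m^3$ | $m^{12/7+o(1)}n^{3/7}$ | $\Omega(m^{12/7}n^{3/7})$ |
| fixed $r\ge3$ | $n\ge m^{1+2/(3^{r-1}-1)}$ | $m^{2+o(1)}\beta_r$ | $\Omega(m^2\beta_r)$ |
| fixed $r\ge3$ | $n=m$ | $m^{2+2/(5\cdot3^{r-2}-1)+o(1)}$ | $\Omega(m^{2+2/(3^r-1)})$ |

*Table 1: Randomized query complexity with a known order and random access. The quantity $\beta_r$ is defined in (1).*

### 1.1 Related Work

Conitzer [Con09] studied elicitation for single peaked preferences, and Dey [Dey16] extended the results of [DM16] to trees. See [ELP22] for a survey. As we recall it, a revised version of [Dey16] also shows that the $O(m^2\log n)$ bound is optimal for many voters. We claim nothing new about unlimited adaptivity. We know of no earlier bounds on single crossing elicitation in a limited number of rounds.

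Comparison problems in rounds go back to Valiant [Val75]. For fixed $r$, randomized sorting takes $\Theta(m^{1+1/r})$ comparisons [AAV86, AA88], and deterministic merging takes $\Theta(m^{2^r/(2^r-1)})$ [HH82]. Lemma 6 below is a three-dimensional version of the nested-block lower bounds for merging [HH82, BH85, GK92].

We borrow three further ideas. The digital lines in our two-round construction are of the kind introduced in [CKNT09, CPS12]. Sampling a pair with probability inversely proportional to its distance in a current ranking is due to Ailon, Begleiter and Ezra [ABE14]. Lemma 4 combines random-sample cuttings [Cla87] with Haussler's packing theorem [Hau95].

### 1.2 Contributions

For two rounds, we determine the query complexity for all $m$ and $n$ up to a factor $O(\log m)$ (Theorems 1, 2 and 4). In particular, with at most $\sqrt m$ voters, the single crossing assumption saves at most a logarithmic factor over arbitrary profiles.

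For more rounds, let $n\ge m$ and $\gamma_k=1-3^{-k}$, and put

$$\beta_{r,k}=\Big(\frac{n}{m^{\gamma_k}}\Big)^{1/(r-k+\gamma_k/2)},\qquad \beta_r=\min_{0\le k\le r-1}\beta_{r,k},\qquad \beta'_r=\min_{0\le k\le r-2}\beta_{r,k}.\tag{1}$$

For fixed $r\ge2$, we show that $\Omega(m^2\beta_r)$ queries are necessary (Theorem 4) and that $m^{2+o(1)}\beta'_r$ suffice (Theorem 3). The two minima coincide when $n\ge m^{1+2/(3^{r-1}-1)}$. Below that threshold our bounds for $r\ge3$ do not match. The algorithm of Theorem 3 is not claimed to run in polynomial time.

## 2 Preliminaries

We write $[\ell]=\{1,\dots,\ell\}$. There are $m\ge2$ candidates and $n$ voters, and voter $t$ has a linear order $\succ_t$ on the candidates. The *rank* of a candidate is its position in an order, counted from the top. Logarithms have base 2, except for $\ln$.

**Single Crossing Domain.** A pair of candidates *crosses at* $t$ if $\succ_t$ and $\succ_{t+1}$ order it differently. We number the voters in the known order, so a profile is *single crossing* if every pair crosses at most once.

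A *triple* consists of a voter and an unordered pair of candidates. Its *answer* is the candidate that the voter prefers. We write $\operatorname{dist}(P,P')$ for the number of triples on which two profiles differ. A *table* is any assignment of answers to a set of triples. It need not be transitive.

**Problem Formulation.** A query reveals the answer of one triple in an unknown single crossing profile $P$. A triple is *open* if the answers received so far do not determine it.

An *$r$-round algorithm* asks $r$ sets of queries. Each set depends only on the algorithm's coins and on the answers from earlier rounds. Let $Q_r(m,n)$ be the least worst-case total number of queries of an $r$-round algorithm that outputs $P$ with probability at least $2/3$, for every $P$.

We use two standard facts. An algorithm that never errs and asks $q$ queries in expectation gives $Q_r\le3q$, by Markov's inequality. Also, for every distribution on profiles, some deterministic $r$-round algorithm with at most $Q_r$ queries errs with probability at most $1/3$.

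**Model of Input.** We assume random access throughout: any voter may be queried in any round. We write $f\lesssim g$ if $f\le m^{o(1)}g$, where the factor $m^{o(1)}$ depends only on $m$ and on the fixed number $r$.

## 3 Results

We treat two rounds first and then turn to more. In each case the algorithm precedes the lower bound.

### 3.1 Results: Two Rounds

The basic step sorts a few evenly spaced voters approximately and interpolates between them.

**Lemma 1.** *Let $d\ge1$ be real and $\tau\ge1$ an integer, and suppose that $U$ triples are open. One round with at most $2U/(d\tau)$ expected queries leaves at most $2mn(d-1)+2m^2(\tau-1)$ open triples in expectation.*

*Proof.* Select the voters in a uniformly random residue class modulo $\tau$. For each selected voter, make each candidate a *pivot* independently with probability $1/d$. Ask every open triple that has a selected voter and contains one of that voter's pivots. Each open triple is asked with probability at most $2/(d\tau)$.

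For a selected voter, a pair is determined if one of its members, or a candidate ranked between them, is a pivot. The expected number of other pairs is at most $m\sum_{i\ge2}(1-1/d)^i\le m(d-1)$.

If a pair has the same known answer at two consecutive selected voters, it has that answer at all voters between them. So each undetermined triple of a selected voter accounts for at most $2\tau$ open triples. The crossing of a pair and the two ends of the line account for at most $3(\tau-1)$ more triples per pair. Since $n/\tau$ voters are selected in expectation, the bound follows. $\square$

**Theorem 1.** *For all $m,n$, we have $Q_2(m,n)=O(\min\{nm^{3/2},\,m^{5/3}n^{2/3},\,m^2\sqrt n\})$. The algorithm runs in polynomial time.*

*Proof.* Apply Lemma 1, make the deductions described in its proof, and then ask all remaining triples. The expected cost is at most
$$\frac{m^2n}{d\tau}+2mn(d-1)+2m^2(\tau-1).$$
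If $n\le\sqrt m$, take $d=\sqrt m$ and $\tau=1$. If $\sqrt m<n\le m^2$, take $d=(m^2/n)^{1/3}$ and $\tau=\lceil nd/m\rceil$. If $n>m^2$, take $d=1$ and $\tau=\lceil\sqrt n\rceil$. $\square$

We now show that this algorithm is nearly optimal. The idea is to build a profile in which a typical candidate can be lifted over about $H$ others at a given voter, while very few answers change elsewhere. This is difficult because lifting $x$ over $y$ postpones their crossing, and so changes their order at every voter since that crossing. We arrange that the $i$-th candidate above $x$ overtook it only $O(H/i)$ time steps ago.

Fix a power of two $H\ge2$ and integers $T,W\ge1$ with $2HT\le m$ and $TW\le n$. Put $R=\lfloor m/H\rfloor$, so that $R\ge2T$. We use $HR$ candidates $(a,c)$, with *slope* $a\in\{0,\dots,H-1\}$ and $c\in[R]$. Any other candidates stay at the bottom in a fixed order.

The first $TW$ voters form $T$ *epochs* of $W$ consecutive voters. Let $\theta(s)$ be the number obtained by reversing the $\log H$ binary digits of $s\bmod H$. In epoch $j\in[T]$, candidate $(a,c)$ has *height*
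$$c+|\{s\in[j]:\theta(s)<a\}|.$$
The voters of epoch $j$ rank the candidates by decreasing height and break ties by decreasing slope. Voters after epoch $T$ copy that epoch. Call this profile $P^\circ$.

**Lemma 2.** *The profile $P^\circ$ is single crossing. In each epoch $j$, each height $h$ with $T<h\le R$ is held by exactly one candidate of each slope. Let $x$ be the one of slope $a$, and let $y_i$ be the one of slope $a+i$, for $1\le i<H-a$. Then the following hold in every epoch $j'\le j$.*

1. *For some $q\ge0$, the candidates $y_q\succ\dots\succ y_1\succ x$ are consecutive in the ranking, and every $y_i$ with $i>q$ is below $x$.*
2. *If $y_i$ is above $x$, then $j'$ is one of the $\lfloor4H/i\rfloor$ epochs ending with $j$.*

*Proof.* Candidates of equal slope never have equal height and never cross. For two different slopes, the height of the steeper candidate minus that of the other is nondecreasing in $j$. The steeper one wins ties, so once it is ahead it stays ahead. Thus $P^\circ$ is single crossing. For $T<h\le R$ and each slope, the required value of $c$ lies between $h-T\ge1$ and $R$.

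In epoch $j'\le j$, the height of $x$ minus that of $y_i$ is
$$|\{s:j'<s\le j,\ a\le\theta(s)<a+i\}|.$$
This is nonnegative and nondecreasing in $i$. Let $y_1,\dots,y_q$ be the candidates for which it is zero. They have the same height as $x$ and the next $q$ slopes, which proves part 1.

The interval $[a,a+i)$ contains an aligned dyadic interval of some length $2^e>i/4$. Membership of $\theta(s)$ in that interval is a congruence condition on $s$ modulo $H/2^e$. So the displayed count is positive whenever $j-j'\ge H/2^e$. Since $H/2^e$ is an integer smaller than $4H/i$, part 2 follows. $\square$

**Theorem 2.** *If $n\le m^2$, then $Q_2(m,n)=\Omega(\min\{nm^{3/2},\,m^{5/3}n^{2/3}\}/\log m)$.*

*Proof.* We first describe the hard distribution. Choose independently and uniformly

- an epoch $j\in[T]$ and a voter $u$ in that epoch,
- a height $h\in\{T+1,\dots,R\}$,
- a slope $a\in\{0,\dots,H/2-1\}$ and an index $l\in[H/2]$.

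Let $x,y_1,\dots,y_l$ be as in Lemma 2. We modify $P^\circ$ by moving only $x$. Each voter before $u$ lifts $x$ over those of $y_1,\dots,y_l$ that are above it. Each voter after $u$ in epoch $j$ lifts $x$ over $y_1,\dots,y_{l-1}$. Voter $u$ lifts $x$ over $y_1,\dots,y_{l-1}$, and a fair coin decides whether it also lifts $x$ over $y_l$. Later voters are unchanged.

By part 1 of Lemma 2, only the pairs $\{x,y_i\}$ with $i\le l$ are affected. For each such pair, the voters who prefer $x$ form an initial segment. Hence the modified profile is single crossing.

Let $Z$ be the set of triples $(t,\{x,y_i\})$ with $i\le l$ and with $t$ in one of the $\lfloor4H/i\rfloor$ epochs ending with $j$. By part 2, the modified profile agrees with $P^\circ$ outside $Z$. The coin affects only the triple $z=(u,\{x,y_l\})$, which lies in $Z$. Finally, rename all $m$ candidates by an independent uniform permutation $\pi$.

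Consider a deterministic two-round algorithm with at most $Q$ queries. Its first round is a fixed set, containing $n_t$ queries to voter $t$, say. After renaming, any given pair is uniform among the $\binom m2$ pairs. For fixed $t$ and $i$, voter $t$ lies in one of the $\lfloor4H/i\rfloor$ epochs ending with $j$ with probability at most $4H/(iT)$. So the first round meets the renamed set $Z$ with probability at most
$$\sum_{i=1}^{H/2}\sum_t\frac{4H}{iT}\cdot\frac{n_t}{\binom m2}\le\frac{4H(1+\ln H)\,Q}{T\binom m2}.\tag{2}$$

If the first round misses $Z$, the second round is the set $S(\pi)$ that the algorithm asks on the renamed $P^\circ$. The triple $z$ determines $j,u,h,a,l$. So, given $\pi$, it is uniform over $TW(R-T)H^2/4\ge TWmH/16$ triples. It therefore lies in $S(\pi)$ with probability at most
$$\frac{16Q}{TWmH}.\tag{3}$$

Neither of these two events depends on the coin. If neither occurs, the algorithm sees the same answers for both outcomes of the coin, and it errs on at least one of them. An error probability of at most $1/3$ thus forces the sum of (2) and (3) to be at least $1/3$. Hence
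$$Q_2(m,n)=\Omega\Big(\min\Big\{\frac{Tm^2}{H\log H},\ TWmH\Big\}\Big).$$

It remains to choose the parameters. We may assume $m\ge16$. Put $H_0=\min\{\sqrt m,(m^2/n)^{1/3}\}\ge1$, and let $H$ be the power of two in $(H_0,2H_0]$. Take $T=\min\{n,\lfloor m/(2H)\rfloor\}$ and $W=\lfloor n/T\rfloor$. Then $TW\ge n/2$, so $TWmH=\Omega(mnH_0)$. Also
$$\frac{Tm^2}{H}=\Omega\Big(\min\Big\{\frac{nm^2}{H_0},\frac{m^3}{H_0^2}\Big\}\Big)=\Omega(mnH_0),$$
because $H_0^2\le m$ and $H_0^3\le m^2/n$. Finally, $mnH_0=\min\{nm^{3/2},m^{5/3}n^{2/3}\}$. $\square$

For $n\ge m^2$, the bound $\Omega(m^2\sqrt n)$ is the case $r=2$ of Theorem 4 below.

### 3.2 Results: More Rounds

From now on $n\ge m$. Our upper and lower bounds follow the same recurrence. Informally, $1/M_\ell$ is the fraction of triples that are still predicted wrongly after $\ell$ rounds of $Bm^2$ queries each. For $B\ge1$, put
$$M_0=1,\qquad M_\ell=\max\{(Bm^2M_{\ell-1})^{1/3},\ BM_{\ell-1}\}.\tag{4}$$
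Step $\ell$ is *cubic* if $BM_{\ell-1}<m$. Then the first term is the larger one and $M_\ell<m$. Otherwise the step is *linear*, and $M_\ell=BM_{\ell-1}\ge m$. In both cases
$$\frac{M_\ell}{M_{\ell-1}}\min\{M_\ell,m\}^2=Bm^2.\tag{5}$$

**Observation 1.**

1. *If $B=\beta_r$, then $M_r=n$.*
2. *If $r\ge2$, $B=\beta'_r$, and the last two steps are replaced by $M_\ell=BM_{\ell-1}$, then $M_r=n$.*
3. *If $r\ge2$ and $n\ge m^{1+2/(3^{r-1}-1)}$, then $\beta_r=\beta'_r$. If $n\ge m^r$, then $\beta_r=n^{1/r}$.*

*Proof.* Using the first term of (4) for $k$ steps and the second for $r-k$ steps gives $G_k=m^{\gamma_k}B^{r-k+\gamma_k/2}$. This is increasing in $B$ and equals $n$ at $B=\beta_{r,k}$.

In parts 1 and 2, monotonicity gives $M_r\ge G_k$ for every $k$ in the relevant minimum, so $M_r\ge n\ge m$. Cubic steps precede linear ones, and the last step cannot be cubic. So $M_r=G_k$ for some $k$ in that minimum, and $G_k\le n$.

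The first hypothesis of part 3 is equivalent to $\beta_{r,r-1}\le n/m$. With $B=\beta_r$, it gives $M_{r-1}=n/B\ge m$. So step $r-1$ is linear, and the minimum is attained at some $k\le r-2$. If $n\ge m^r$, then all steps are linear for $B=n^{1/r}$, so $G_k\le M_r=n$ for every $k$. Hence $\beta_{r,k}\ge n^{1/r}=\beta_{r,0}$. $\square$

Our algorithm maintains a *prediction*, which is a single crossing profile $\hat P$ close to $P$. A linear step searches near the predicted crossing of each pair.

**Lemma 3.** *Given a prediction with $\operatorname{dist}(P,\hat P)\le D$ and an integer $b\ge1$, one round of $O(bm^2\log n)$ queries leaves at most $2D/b$ open triples.*

*Proof.* The *centers* of a pair are the voters $1$ and $n$, together with the voter at which the pair crosses in $\hat P$, if there is one. Ask the pair at its centers. For each $0\le i\le\lceil\log n\rceil$, also ask it at all multiples of $2^i$ within distance $2^{i+1}b$ of a center.

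If the pair does not cross in $P$, voters $1$ and $n$ determine it everywhere. Otherwise, suppose that it crosses at $t$, at distance $\delta$ from the nearest center. The prediction is constant on the voters $t-\delta+1,\dots,t+\delta$, so it has at least $\delta$ errors on this pair.

Let $i\ge0$ be least with $\delta\le2^ib$. The two consecutive multiples of $2^i$ that enclose the crossing are asked, with voter $1$ or $n$ standing in for a multiple outside $[n]$. So at most $2^i-1\le2\delta/b$ triples of the pair remain open. Summing over the pairs proves the lemma. $\square$

A cubic step must beat the square-root progress of Lemma 1. It does so by predicting answers without proving them. We first show that approximate answers have short descriptions.

We use Haussler's packing theorem [Hau95] in the following form. In a set system of VC dimension at most 2 on a finite probability space, any family of sets whose pairwise symmetric differences have measure at least $\varepsilon$ has size $O(\varepsilon^{-2})$.

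**Lemma 4.** *Let $I$ be a set of at most $m$ voters of a single crossing profile, and let $1/m\le\eta\le1$. Let $E,F$ be sets of candidates with probability distributions $\mu,\nu$. There is a string of $\lesssim\eta^{-2}+|E|+|F|$ bits from which a fixed decoder, knowing only $m,I,E,F,\eta$, computes a table with the following property. For uniform $t\in I$ and independent $x\sim\mu$, $y\sim\nu$, the table is wrong on $(t,\{x,y\})$ with probability at most $\eta$. (The case $x=y$ is not an error.)*

*Proof.* We may assume that $m$ is large. Replace each member of $F$ by a twin ranked immediately below it, so that $E$ and $F$ are disjoint. Put
$$L=\lceil10\ln m\rceil,\quad\Delta=9L^2,\quad\kappa=\lceil\sqrt{\log m}\rceil,\quad\rho=\big\lceil\Delta((2\kappa+1)/\eta)^{1/\kappa}\big\rceil.$$
Then $\rho\lesssim1$, $\Delta^\kappa\lesssim1$ and $\rho^\kappa\lesssim1/\eta$.

Repeat each voter $\rho^\kappa$ times, which gives at most $m^3$ voters. It suffices to achieve error $\eta$ on this longer sequence, since we can then store the index of the copy with the least total error. Divide the sequence recursively into $\rho$ equal *blocks*, to depth $\kappa$.

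A *task of depth $j$* consists of an interval of voters inside a block of depth $j$, and subsets $E'\subseteq E$ and $F'\subseteq F$ with weights totalling at most $\rho^{-j}$ on each side. Its triples have total weight at most $\rho^{-3j}$ in the product measure. The root task is the whole problem. At depth $\kappa$ we guess arbitrarily. At depth $j<\kappa$ we cluster and then cut.

*Clustering.* Associate with each $x\in E'$ the set $\{(t,y):y\in F',\ x\succ_ty\}$, where $t$ ranges over the task's voters. These sets have VC dimension at most 2. Indeed, take three points $(t_i,y_i)$ with $t_1\le t_2\le t_3$. If $x$ and $x'$ realized the patterns $(+,-,+)$ and $(-,+,-)$, then $x\succ_{t_1}x'$, $x'\succ_{t_2}x$ and $x\succ_{t_3}x'$, which is impossible.

Put $\varepsilon=\rho^{j-\kappa}$. By Haussler's theorem, a maximal $\varepsilon$-separated subfamily, in the normalized measure, has $O(\varepsilon^{-2})$ members. Replace each $x$ by a member within distance $\varepsilon$, and transfer its weight to that member. Then do the same for $F'$. We store the two replacement maps. This introduces errors of weight at most $2\varepsilon\rho^{-3j}$.

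*Cutting.* Draw $\rho L$ candidates from each clustered side, in proportion to their weights, and call the resulting set $Z$. For every remaining candidate and every $z\in Z$, store their initial order and their crossing point.

Add artificial top and bottom candidates to $Z$. A *cell* $(z,z',J)$ consists of a maximal interval $J$ of the task's voters, inside a block of depth $j+1$, on which $z$ immediately precedes $z'$ among the members of $Z$. The order on $Z$ evolves by at most $\binom{2\rho L}{2}$ adjacent swaps, and each swap creates at most three adjacencies. So there are at most
$$\rho(2\rho L+1)+3\binom{2\rho L}{2}\le\Delta\rho^2$$
cells.

Each cell gives a child task. Its voters are $J$, and its candidates are those lying strictly between $z$ and $z'$ for some voter of $J$. This set of candidates is defined for each of the at most $m^9$ conceivable choices of $(z,z',J)$. If it carries more than a $1/\rho$ fraction of the weight of one side, then $Z$ misses it with probability at most $m^{-10}$. For an actual cell, $Z$ does miss it. So we can fix $Z$ such that every child is a task of depth $j+1$.

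The stored data determine the children. They also answer every triple whose candidates belong to $Z$ or are separated by a member of $Z$. Every other triple belongs to a child.

*Totals.* There are at most $(\Delta\rho^2)^j$ tasks of depth $j$. The total error is therefore at most
$$\sum_{j<\kappa}(\Delta\rho^2)^j\cdot2\rho^{j-\kappa}\rho^{-3j}+(\Delta\rho^2)^\kappa\rho^{-3\kappa}\le(2\kappa+1)\Delta^\kappa\rho^{-\kappa}\le\eta.$$
The root's replacement maps take $O((|E|+|F|)\log m)$ bits. After clustering, a task of depth $j$ has $O(\rho^{2\kappa-2j})$ candidates. So its cutting data and its children's replacement maps take $\lesssim\rho^{2\kappa-2j}$ bits. Summing over all tasks gives $\lesssim\rho^{2\kappa}\lesssim\eta^{-2}$ bits. $\square$

We next implement a cubic step. We group the pairs by their distance in the prediction. Pairs that are far apart can be sampled sparsely, because the few errors among them have a short description.

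**Lemma 5.** *Let $M,K$ be positive integers with $MK\le m\le n$. Given a prediction with $\operatorname{dist}(P,\hat P)\le m^2n/M$, one round of $\lesssim M^2K^3+m^2$ expected queries yields, with probability $1-o(1)$, a prediction at distance $O(m^2n\log m/(MK))$ from $P$.*

*Proof.* Split the voters into $MK$ intervals of nearly equal length, and *keep* the first voter of each. Group the intervals into $M$ *slabs* of $K$ consecutive intervals.

It suffices to find a table on the kept voters with $O(m^2\log m)$ errors. Indeed, copy each kept voter's answers throughout its interval. Each pair crosses inside at most one interval, so the resulting table has $O(m^2n\log m/(MK))$ errors. A single crossing profile nearest to this table has at most twice as many.

*Displacements.* Denote a slab by its set $I$ of kept voters, and let $\sigma_I$ be the predicted order of its first voter. Let $\delta_I(x)$ be the largest difference between the rank of $x$ in $\sigma_I$ and its rank in $\succ_t$, over $t\in I$.

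Suppose that some $t\in I$ disagrees with $\sigma_I$ on a pair. Then either the pair crosses inside the slab, in $P$ or in $\hat P$, or $\hat P$ is wrong on it at all of the slab's voters, of which there are at least $n/(2M)$. So there are at most $2\binom m2+2m^2\le3m^2$ such combinations of a slab and a pair. Each contributes to the displacement of at most two candidates. Hence
$$\sum_I\sum_x\delta_I(x)\le6m^2.\tag{6}$$

Put $b=\max\{\sqrt K,\,MK^2/m\}$. Then $MKmb\le M^2K^3+m^2$. For a power of two $s\le m$, let $A_s$ be the set of triples whose voter is a kept voter of a slab $I$, and whose candidates are at distance in $[s,2s)$ in $\sigma_I$. We have $|A_s|\le MKms$. We will find a table on $A_s$ with $O(m^2)$ errors, using $\lesssim MKmb$ expected queries. All values of $s$ are handled in the same round.

Fix $s$. Cover each $\sigma_I$ by at most $m/s$ *windows* of at most $4s$ consecutive candidates, starting at ranks $1,2s+1,4s+1,\dots$. Every pair at distance below $2s$ lies in a window, and every candidate lies in at most two windows. For a window $Y$ of slab $I$, define
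$$E=\{x\in Y:\delta_I(x)\ge s/2\},\qquad F=\{x\in Y:\delta_I(x)\ge s/(2b)\},\qquad Y^\circ=Y\setminus F.$$
Then $E\subseteq F$. Summing over all slabs and windows, (6) gives
$$\sum|E|\le\min\{24m^2/s,\ 2Mm\},\qquad\sum|F|\le24bm^2/s.\tag{7}$$

*Pivot queries.* For each kept voter, make each candidate a pivot independently with probability $\min\{1,5b^2\ln m/s\}$. Compare each pivot with all candidates within distance $s/b$ of it in $\sigma_I$. This takes $O(MKmb\log m)$ expected queries.

By a union bound, the following holds with probability $1-o(1)$ for all $s$, all windows and all their kept voters $t$. Every run of $\lceil s/b^2\rceil$ members of $Y^\circ$ that are consecutive in $\succ_t$ restricted to $Y^\circ$ contains a pivot. Condition on pivots with this property.

Suppose that a decoder is told $F$. It can then compare every pivot in $Y^\circ$ with every member of $Y^\circ$. Either that comparison was asked, or the two candidates are more than $s/b$ apart in $\sigma_I$, in which case $\sigma_I$ orders them correctly. So the decoder knows the rank of each member of $Y^\circ$ within $Y^\circ$, for each $t\in I$, up to an error of $s/b^2\le s/K$.

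*A short description.* For each window we write down three items.

1. The sets $E$ and $F$.
2. The string of Lemma 4 for $I,E,F$, with uniform weights and $\eta=1/K$.
3. A multiset $Y_1$ of $O(K^2\log m)$ members of $Y^\circ$, and the string of Lemma 4 for $I,E,Y_1$ with $\eta=1/K$. Here $E$ has uniform weights and $Y_1$ is weighted by multiplicity.

We choose $Y_1$ so that, for all $t\in I$ and $x\in E$, the fractions of $Y_1$ and of $Y^\circ$ ranked above $x$ differ by at most $1/K$. A random multiset has this property with positive probability, by Hoeffding's inequality. Items that involve an empty set are omitted.

By (7), the total length is $\lesssim MK^2m/s+bm^2/s\le2bm^2/s$. So it is at most $\Lambda=\lambda bm^2/s$, for a fixed function $1\le\lambda=m^{o(1)}$.

The decoder answers a triple of $A_s$ in the first window that contains its pair. If neither candidate is in $E$, then $\sigma_I$ gives the correct answer. Pairs in $E\times F$ are answered by item 2, with at most $|E||F|\le4s|E|$ errors.

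For pairs in $E\times Y^\circ$, let $g(t,x)$ be the number of members of $Y^\circ$ above $x$ in $\succ_t$. Item 3 gives estimates $\hat g$ with
$$\sum_{t\in I,\,x\in E}|\hat g(t,x)-g(t,x)|\le2|Y^\circ||E|\le8s|E|.$$
The decoder places $y\in Y^\circ$ above $x$ if the estimated rank of $y$ in $Y^\circ$ is at most $\hat g(t,x)$. It can be wrong only if the true rank of $y$ is within $|\hat g-g|+s/K$ of $g$. This gives at most $(18s+K)|E|$ errors.

By (7) and $MK\le m$, the decoded table has at most $Cm^2$ errors in all, for an absolute constant $C\ge4$.

*Finding a good description.* Decoding all strings of length at most $\Lambda$ gives at most $2^{\Lambda+1}$ tables. This list depends only on $\hat P$, the pivots and their answers.

In the same round, and independently of the pivots, ask each triple of $A_s$ with probability $p=\min\{1,\Lambda/m^2\}$. This takes at most $\lambda MKmb$ expected queries. If $p=1$, we know $A_s$ exactly. Otherwise, choose a listed table with the fewest errors on the sample.

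By Chernoff's bounds, the table constructed above has at most $2C\Lambda$ sampled errors, except with probability $e^{-C\Lambda/3}$. A fixed table with at least $4Cm^2$ errors has that few sampled errors with probability at most $e^{-C\Lambda/2}\le e^{-2\Lambda}$. Since $\Lambda\ge m$, a union bound shows that the chosen table has fewer than $4Cm^2$ errors, except with probability $e^{-\Omega(m)}$. Summing over the $O(\log m)$ values of $s$ finishes the proof. $\square$

**Theorem 3.** *For fixed $r\ge2$ and all $n\ge m$, we have $Q_r(m,n)\le m^{2+o(1)}\beta'_r$. If $n\ge m^r$, then $Q_r(m,n)=O(m^2n^{1/r})$.*

*Proof.* If $n\ge m^r$, apply Lemma 1 in round $\ell$ with $d=1$ and $\tau=\lceil n^{1-\ell/r}\rceil$. Each round costs $O(m^2n^{1/r})$ in expectation, and the last round leaves nothing open. In this range $\beta'_r=n^{1/r}$ by Observation 1.

Now let $n<m^r$, put $B=\beta'_r$, and take the sequence from part 2 of Observation 1. We maintain a prediction at distance $\lesssim m^2n/M_\ell$ from $P$ after round $\ell\le r-1$. Any initial prediction will do.

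Suppose that step $\ell\le r-2$ is cubic. We apply Lemma 5 with an integer $M\le M_{\ell-1}$ that satisfies its hypothesis and has $M_{\ell-1}\lesssim M$, and with $K=\lfloor M_\ell/M\rfloor$. By (5), the cost is $\lesssim M_\ell^3/M_{\ell-1}+m^2\le2Bm^2$.

In every other round $\ell\le r-1$, we apply Lemma 3 with $b=\lceil B\rceil$. The cost is $\lesssim Bm^2$, and any single crossing profile consistent with the answers serves as the next prediction.

Round $r-1$ uses Lemma 3, so it leaves $\lesssim m^2n/M_{r-1}=Bm^2$ open triples. We ask all of them in round $r$. Aborting any round that exceeds its bound by a factor $\log m$ gives a worst-case guarantee, with success probability $1-o(1)$. $\square$

We turn to the lower bound. The voters merge two fixed lists of candidates, so the crossing points form a monotone array. We generate the array at $r$ nested scales, with independent random shifts at each scale. A round that is too small cannot see more than one scale ahead.

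**Lemma 6.** *Let $q_\ell\le s_\ell$ be positive integers for $\ell\in[r]$, with $2\prod_\ell q_\ell\le m$ and $3^r\prod_\ell s_\ell\le n$. Then*
$$Q_r(m,n)\ge\tfrac13\min_{\ell\in[r]}\ s_\ell\,(q_1\cdots q_\ell)^2.$$

*Proof.* Put $G=\prod_\ell q_\ell$. Every voter will rank $x_G\succ\dots\succ x_1$ and $y_1\succ\dots\succ y_G$, with any other candidates fixed at the bottom. Such a preference is specified by the set of $(i,j)\in[G]^2$ with $y_j\succ x_i$. This can be any down-set of the product order. An increasing sequence of down-sets gives a single crossing profile. Only queries $(t,\{x_i,y_j\})$ carry information.

A *box* is the product of a square in $[G]^2$ and an interval of voters. The box of level 0 is $[G]^2\times[3^r\prod_\ell s_\ell]$. A box of level $\ell-1$ has $q_\ell^2$ children of level $\ell$, defined as follows. Divide its square into equal subsquares indexed by $(u,v)\in\{0,\dots,q_\ell-1\}^2$. Divide its interval into $3s_\ell$ equal consecutive parts. Draw a uniform *shift* $\xi\in[s_\ell]$, independently for each box. The children pair subsquare $(u,v)$ with part number $u+v+\xi\le3s_\ell$.

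A box of level $r$ is a single triple $(t_{ij},\{x_i,y_j\})$. Voters before $t_{ij}$ prefer $x_i$, voters after it prefer $y_j$, and voter $t_{ij}$ decides by an independent fair coin. If $(i,j)<(i',j')$ in the product order, then at the first level that separates them, the first has the smaller value of $u+v$. So $t_{ij}<t_{i'j'}$. We therefore obtain increasing down-sets, and hence a single crossing profile.

Fix a deterministic algorithm with at most $Q$ queries and error probability at most $1/3$. Let $S_\ell$ be its set of queries in round $\ell$. Call a box of level $\ell$ *clean* if it contains no query of rounds $1,\dots,\ell$. Let $f_\ell$ be the expected fraction of boxes of level $\ell$ that are not clean, so that $f_0=0$.

Consider the box $\mathcal B$ over a given square of level $\ell-1$. Condition on all random choices except those of $\mathcal B$ and its descendants. This fixes $\mathcal B$ and the answer of every triple outside $\mathcal B$. By induction on the rounds, it also fixes whether $\mathcal B$ is clean and, if it is, the set $S_\ell$.

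A given triple of $\mathcal B$ lies in a child of $\mathcal B$ for at most one value of the shift. So if $\mathcal B$ is clean, the expected number of its children that are not clean is at most $|S_\ell\cap\mathcal B|/s_\ell$. The boxes of one level are disjoint. Hence
$$f_\ell\le f_{\ell-1}+\frac{\mathbb E|S_\ell|}{s_\ell(q_1\cdots q_\ell)^2},\qquad\text{and so}\qquad f_r\le\frac{Q}{\min_\ell s_\ell(q_1\cdots q_\ell)^2}.$$

By the same conditioning, the output does not depend on the coin of a clean box of level $r$. Averaging over these boxes shows that the algorithm errs with probability at least $(1-f_r)/2$. Thus $f_r\ge1/3$. $\square$

**Theorem 4.** *For all $r\ge1$ and $n\ge m$ with $\beta_r\ge3$, we have $Q_r(m,n)\ge\frac13\,216^{-r}m^2\beta_r$. In particular, for fixed $r$ and all $n\ge m$, we have $Q_r(m,n)=\Omega(m^2\beta_r)$.*

*Proof.* Take the sequence (4) with $B=\beta_r$, and put
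$$\bar s_\ell=\frac{M_\ell}{M_{\ell-1}},\qquad\bar q_\ell=\frac{\min\{M_\ell,m\}}{\min\{M_{\ell-1},m\}}.$$
Then $1\le\bar q_\ell\le\bar s_\ell$, $\bar s_\ell\ge B\ge3$ and $\bar q_1\ge2$. By Observation 1, $\prod\bar s_\ell=n$ and $\prod\bar q_\ell=m$. By (5), $\bar s_\ell(\bar q_1\cdots\bar q_\ell)^2=Bm^2$ for every $\ell$.

The integers $s_\ell=\lfloor\bar s_\ell/3\rfloor$ and $q_\ell=\max\{1,\lfloor\bar q_\ell/3\rfloor\}$ satisfy the hypotheses of Lemma 6, since $q_1\le\bar q_1/2$. Each is at least one sixth of its unrounded value, which gives the first claim. For fixed $r$, we have $\beta_r\ge n^{1/(r3^r)}$, so the condition $\beta_r\ge3$ excludes only finitely many pairs $(m,n)$. $\square$

**Corollary 1.** *For fixed $r\ge2$ and $n\ge m^{1+2/(3^{r-1}-1)}$, we have $Q_r(m,n)=m^{2+o(1)}\beta_r$.*

*Proof.* Combine Theorems 3 and 4 with part 3 of Observation 1. $\square$

We end with the case $n=m$. Here (1) gives $\beta_r=m^{2/(3^r-1)}$ and $\beta'_r=m^{2/(5\cdot3^{r-2}-1)}$.

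**Corollary 2.** *For $n=m$, a profile can be elicited with $O(m^2\log\log m)$ queries in $O(\log\log m)$ rounds. Every algorithm with $m^2\operatorname{polylog}m$ queries needs at least $(1-o(1))\log_3\log m$ rounds.*

*Proof.* For the upper bound, apply Lemma 1 in round $\ell$ with $d=\tau=\lceil m^{2^{-\ell}}\rceil$. Each round costs $O(m^2)$ in expectation. After $\lceil\log\log m\rceil$ rounds, $O(m^2)$ triples are open in expectation, and one more round asks them all.

For the lower bound, suppose that $r\le\log_3\log m$. Then $216^r$ is polylogarithmic in $m$, so Theorem 4 forces $m^{2/(3^r-1)}\le\operatorname{polylog}m$. Hence $3^r=\Omega(\log m/\log\log m)$. $\square$

## 4 Conclusions and Future Work

With a known single crossing order and random access, we have determined the two-round query complexity up to a logarithmic factor. For every fixed larger number of rounds, we have determined it up to $m^{o(1)}$ when $n\ge m^{1+2/(3^{r-1}-1)}$.

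The main remaining case is $r\ge3$ with fewer voters. For $r=2$ and $n=m$, Theorem 4 gives the exponent $9/4$, whereas the true exponent is $7/3$. We do not know whether a similar gap occurs for three rounds. It would also be interesting to achieve the bound of Lemma 5 in polynomial time, and to decide whether deterministic algorithms can match our exponents.

## References

[AA88] N. Alon and Y. Azar. The average complexity of deterministic and randomized parallel comparison-sorting algorithms. *SIAM J. Comput.* 17, 1988.

[AAV86] N. Alon, Y. Azar and U. Vishkin. Tight complexity bounds for parallel comparison sorting. *FOCS*, 1986.

[ABE14] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *J. Mach. Learn. Res.* 15, 2014.

[BH85] A. Borodin and J. E. Hopcroft. Routing, merging, and sorting on parallel models of computation. *J. Comput. System Sci.* 30, 1985.

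[CKNT09] J. Chun, M. Korman, M. Nöllenburg and T. Tokuyama. Consistent digital rays. *Discrete Comput. Geom.* 42, 2009.

[Cla87] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.* 2, 1987.

[Con09] V. Conitzer. Eliciting single-peaked preferences using comparison queries. *J. Artif. Intell. Res.* 35, 2009.

[CPS12] T. Christ, D. Pálvölgyi and M. Stojaković. Consistent digital line segments. *Discrete Comput. Geom.* 47, 2012. arXiv:1009.2142.

[Dey16] P. Dey. Recognizing and eliciting weakly single crossing profiles on trees. arXiv:1611.04175.

[DM16] P. Dey and N. Misra. Preference elicitation for single crossing domain. *IJCAI*, 2016. arXiv:1604.05194.

[ELP22] E. Elkind, M. Lackner and D. Peters. Preference restrictions in computational social choice: a survey. arXiv:2205.09092.

[GK92] M. Geréb-Graus and D. Krizanc. The average complexity of parallel comparison merging. *SIAM J. Comput.* 21, 1992.

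[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[HH82] R. Häggkvist and P. Hell. Sorting and merging in rounds. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[Val75] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.
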